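# Checking Witnesses of Rejection for Self-Reducible Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Chakraborty, Pote, Sarkar and Sen test self-reducible samplers through subcube conditioning, and remark that a rejection comes with a witness. We ask how many samples a third party needs to check an untrusted witness of $w$ bits. Suppose the sampler outputs $n$ bits and is either exactly uniform or $\eta$-far from uniform, where $1/n\le\eta\le1/100$.

For every $w<n$, the answer is $\widetilde\Theta(\sqrt{n-w}/\eta^2)$ subcube queries. Thus a witness of $0.99n$ bits saves at most polylogarithmic factors over testing from scratch. In contrast, a witness of $5n$ bits can be checked with $O(\log n/\eta^2)$ queries. For $n\le w\le2^n$ we prove a lower bound of $\Omega(\log n/(\eta^2\log\log w))$, and we match it when $w\ge2^{\log^3n}$.

The existing tester conditions only on prefixes and is tolerant. Each feature rules out cheap checking. With prefix queries, the cost is $\Theta(n/(\eta^2\log w))$ for $n^2\le w\le2^n$. With soundness against samplers that are $1/n$-close to uniform, it is $\Omega(\sqrt{n/\log w}/\eta^2)$ for $n\le w\le 2^n$.

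## 1 Introduction

A tester that rejects a sampler produces a bug report. The developer of the sampler may not trust the report, and repeating the test can take millions of samples. It is therefore useful for a rejection to carry evidence that is cheap to check.

Testers in the Barbarik family [CM19, MPC20] look for two solutions that the sampler weights incorrectly, and then condition on that pair. Bhattacharyya et al. [BCPSS24] observed that such conditioning is not generally available for problems like sampling linear extensions. Their tester, CubeProbeTester, needs only self-reducibility. It separates $\varepsilon$-close from $\eta$-far samplers with $\widetilde O(n^2/(\eta-\varepsilon)^4)$ samples.

They also note that a rejection yields a *witness of rejection*, namely an input on which the sampler is far from its target. They do not study the cost of checking it, and that input may be as hard as the original one. This leaves the following question: *how good can a witness of rejection be when self-reducibility is our only access to the sampler?*

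For the uniform target, we determine the trade-off between the length of the witness and the cost of non-tolerant checking, up to polylogarithmic factors. The cost falls from about $\sqrt n$ to polylogarithmic just as the witness reaches the length of one sample.

**Organization of the paper.** Section 2 defines the model and Section 3 states the results. Section 4 gives the basic checker and an overview of the lower bounds. All proofs are in the supplementary material.

## 2 Preliminaries

Let $\Omega=\{\pm1\}^n$, with Hamming distance $d$ and uniform distribution $U$. A *subcube* $C$ fixes some coordinates, and its *dimension* is the number of free ones. It is a *prefix subcube* if the fixed coordinates form an initial segment. Logarithms are to base 2, and $\widetilde O,\widetilde\Theta$ hide powers of $\log n$.

**Self-reducible samplers.** Let $P$ be the output distribution of a sampler on a fixed input. As in [BCPSS24], self-reducibility is used as an oracle. A query $C$ returns an independent sample from $P_C$, the distribution $P$ conditioned on $C$. If $P(C)=0$, it returns a uniform point of $C$. We call $P$ *$\eta$-far* if $d_{TV}(P,U)\ge\eta$.

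**Definition (Checker).** A *$(w,\eta)$-checker* is a randomized algorithm that reads a witness $\pi\in\{0,1\}^w$, makes adaptive queries, and outputs CONFIRM or DISMISS. It must satisfy two conditions.

1. *Completeness:* if $P$ is $\eta$-far, some $\pi$ is confirmed with probability at least $2/3$.
2. *Soundness:* if $P=U$, every $\pi$ is confirmed with probability at most $1/3$.

It is *$\varepsilon$-tolerant* if soundness holds whenever $d_{TV}(P,U)\le\varepsilon$.

Let $q(n,w,\eta)$ be the least worst-case number of queries of a $(w,\eta)$-checker. Let $q^{\rm pre}(n,w,\eta)$ be the same quantity when only prefix subcubes may be queried. Neither definition restricts running time or the cost of finding the witness.

## 3 Our Results

In Theorems 1–4, $n$ exceeds an absolute constant and $1/n\le\eta\le1/100$. Our main result says that each witness bit is worth one coordinate of the problem.

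**Theorem 1 (Short witnesses).** For $0\le w<n$,
$$\Omega\!\left(\frac{\sqrt{n-w}}{\eta^2\log n}\right)\le q(n,w,\eta)\le\widetilde O\!\left(\frac{\sqrt{n-w}}{\eta^2}\right).$$

Beyond $n$ bits, checking is cheap. However, no witness of polynomial length makes the cost independent of the dimension.

**Theorem 2 (Long witnesses).**

(a) $q(n,5n,\eta)=O(\log n/\eta^2)$. The checker runs in polynomial time and queries a single subcube.

(b) For $n\le w\le2^n$, we have $q(n,w,\eta)=\Omega\big(\log n/(\eta^2\log\log w)\big)$.

(c) For $2^{\log^3n}\le w\le2^n$, the bound in (b) is tight up to a constant factor.

The next two theorems concern the queries that CubeProbeTester makes and the guarantee that it gives.

**Theorem 3 (Prefix queries).** For $n^2\le w\le2^n$, we have $q^{\rm pre}(n,w,\eta)=\Theta\big(n/(\eta^2\log w)\big)$.

**Theorem 4 (Tolerant checking).** For $n\le w\le2^n$ and $1/n\le\varepsilon<\eta$, every $\varepsilon$-tolerant $(w,\eta)$-checker makes $\Omega\big(\sqrt{n/\log w}/\eta^2\big)$ subcube queries.

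These results bear on both applications named in [BCPSS24].

**Corollary 5.**

(a) All the lower bounds above hold for linear-extension samplers on a poset with $2n$ elements, and for perfect-matching samplers on a graph with $4n$ vertices, when queries are conditionings of that input.

(b) Let $G$ be any $N$-vertex graph with a perfect matching, and let $0<\eta\le1$. For samplers that support conditioning on subgraphs of $G$, being $\eta$-far from uniform on the perfect matchings has a non-tolerant checker with $O(N\log N)$ witness bits and $O(\log N/\eta^2)$ queries.

### 3.1 Related Works

Subcube conditioning goes back to [CRS15, BC18]. Without a witness, uniformity testing takes $\widetilde\Theta(\sqrt n/\eta^2)$ subcube queries [CCKLW21]. With prefixes, $\widetilde O(n/\eta^2)$ queries suffice [AFL24]. The multiscale argument of [CRS15] shows that $\widetilde\Omega(n)$ are needed, and Theorem 3 extends that barrier to checkers with witnesses. Distance and mass estimation were developed further in [KMP25, Ada25, PTXZ26].

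Chiesa and Gur [CG18] introduced proofs for distribution testing with ordinary samples. Our checker is their Merlin–Arthur verifier equipped with a subcube oracle. Interactive proofs with conditional oracles appear in [BBCS25]. Canonne et al. [CPSTY26] verify non-uniformity with a constant number of samples at constant distance, but their prover must answer a private-coin challenge.

The best earlier lower bound that we know for our problem comes from product distributions. For them, subcube queries can be simulated by ordinary samples, and trying all witnesses on shared samples gives $q=\Omega(\sqrt n/(w\eta^2))$ for $w\ge1$. This is trivial once $w\ge\sqrt n$. Subcube lower bounds have mostly relied on product instances, as [LNQR26] point out. The instances behind Theorems 1 and 2(b) are not products, and they withstand adaptive queries of every dimension.

We borrow three ideas. Detecting non-uniformity through mean vectors of restrictions is due to [CCKLW21], whose analysis suggests a polylogarithmic version of Theorem 2(a). Replacing advice by repeated runs is the multi-instance method [IK10, CGLQ20]. Bounded products with imaginary coefficients come from the theory of lacunary series [SZ47].

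## 4 A Checker for Self-Reducible Samplers

The witness in Theorem 2(a) is a subcube together with a direction in which the sampler is biased on that subcube.

> **Algorithm 1: LinearCheck$(\delta_0)$**
>
> 1. Read a subcube $C$ and a vector $v$. DISMISS unless $\|v\|_2\le1$ and $v$ vanishes on the fixed coordinates.
> 2. Draw $q=\lceil256/\delta_0^2\rceil$ samples from $P_C$.
> 3. CONFIRM if the average of $v\cdot x$ is at least $2/\sqrt q$. Otherwise DISMISS.

We show that some subcube has a mean vector of length at least $\eta/\sqrt{1+\ln n}$. Choosing the longest mean vector also controls the variance of $v\cdot x$.

### 4.1 High-level Technical Overview

**Short witnesses.** We perturb $U$ by the sine of a Gaussian field whose correlations vanish, up to a negligible error, beyond a distance $R$. The perturbation averages out on large subcubes. On a small subcube it can be detected quickly if the witness describes it there. But $2^w$ witnesses can direct the checker to only a tiny part of the cube, and we switch the perturbation off on that part. Elsewhere, independent runs of the checker land far apart, so earlier runs do not help later ones.

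**Long witnesses.** We spread the perturbation over $m$ scales, each of amplitude about $\eta/\sqrt m$. On every subcube, the coarse scales are almost constant and the fine scales contain too many random signs for the witness to describe. Only a bounded number of scales remain visible, so a query yields $O(\eta^2/m)$ information. We can fit about $\log n/\log\log w$ scales for subcubes and $n/\log w$ for prefixes.

## 5 Conclusion

A non-uniform self-reducible sampler has a witness that is exponentially cheaper to check, in terms of $n$, than the sampler is to test. This saving requires about one sample's worth of bits. For witnesses of polynomial length, it also requires conditioning beyond prefixes and giving up tolerance.

**Limitations of our work.** For polynomial $w\ge5n$, a factor of $\log\log n$ separates Theorems 2(a) and 2(b). We do not claim that Theorem 4 is tight. The upper bounds assume exact conditioning and do not cover arbitrary targets, such as the linear extensions of a general poset.

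---

# Supplementary Material

## A Probability Facts and Common Lemmas

For a subcube $C$, let $\bar f_C$, $\langle\cdot,\cdot\rangle_C$ and $\|\cdot\|_C$ denote the mean, inner product and $L^2$ norm under $U_C$. A *test* on $C$ is a real function $T$ with $\bar T_C=0$ and $\|T\|_C=1$. Densities on a cube are relative to its uniform distribution. KL divergence is in nats, and $\mathrm{KL}\le\chi^2$. We write $\mathrm i=\sqrt{-1}$.

We use four standard inequalities [BLM13].

- **Efron–Stein.** A function that changes by at most $L$ across each edge of a $k$-dimensional cube has variance at most $kL^2/4$.
- **McDiarmid.** If flipping the $j$th of several independent signs changes $F$ by at most $c_j$, then $\Pr(|F-\mathbb EF|>t)\le2\exp(-2t^2/\sum_jc_j^2)$.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$. Hence $\operatorname{Var}F\le L^2$ and $\Pr(F>\mathbb EF+uL)\le e^{-u^2/2}$ for $u\ge0$.
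- **Donsker–Varadhan.** $\mathbb E_{\nu'}F\le\mathrm{KL}(\nu'\|\nu)+\ln\mathbb E_\nu e^F$.

**Lemma 6.** Let $P$ have full support and depend on a random parameter with law $\nu$. In a run with a fixed witness, let $\nu_i$ be the posterior after $i$ answers, let $C_i$ be the next query, and put $\bar P_i=\mathbb E_{\nu_i}P_{C_i}$.

(a) For any fixed $P^0$ of full support, the confirmation probabilities on the random $P$ and on $P^0$ differ by at most
$$\Big(\tfrac12\sum_i\mathbb E\,\mathrm{KL}(\bar P_i\|P^0_{C_i})\Big)^{1/2}.$$

(b) If $\mathrm{KL}(P_C\|U_C)\le\kappa$ always holds, then $\mathbb E\,\mathrm{KL}(\nu_i\|\nu)\le i\kappa$.

*Proof.* Include the checker's coins in the transcript. Part (a) is the chain rule followed by Pinsker's inequality. In (b), the left side is the mutual information between the parameter and the transcript. It is at most the average divergence of the transcript under $P$ from the transcript under $U$. The chain rule bounds this by $i\kappa$. ∎

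For $\Phi:\Omega\to[-1,1]$ and $0<\theta\le1/2$, let $P^\Phi$ be the distribution proportional to $1+\theta\Phi$. Its conditional density on $C$ is
$$\frac{1+\theta\Phi}{1+\theta\bar\Phi_C}=1+\frac{\theta(\Phi-\bar\Phi_C)}{1+\theta\bar\Phi_C}.\tag{1}$$

**Lemma 7.**

(a) The density (1) lies in $[e^{-3\theta},e^{3\theta}]$, and $\chi^2(P^\Phi_C\|U_C)\le4\theta^2$.

(b) $d_{TV}(P^\Phi,U)\ge\theta\operatorname{Var}_U(\Phi)/6$.

(c) For random $\Phi$, we have $\chi^2(\mathbb EP_C^\Phi\|U_C)\le4\theta^2\max_T\mathbb E\langle T,\Phi\rangle_C^2$, where $T$ ranges over tests on $C$.

*Proof.* The denominator in (1) lies in $[1/2,3/2]$, and $(1+\theta)/(1-\theta)\le e^{3\theta}$. This gives (a). It also gives (b), because $\mathbb E_U|\Phi-\bar\Phi_\Omega|\ge\operatorname{Var}_U(\Phi)/2$. For (c), use $\chi^2(Q\|U_C)=\max_T(\mathbb E_QT)^2$ and $|\mathbb E_{P_C^\Phi}T|\le2\theta|\langle T,\Phi\rangle_C|$. ∎

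Taking $\Phi=x_1$ and $\theta=2\eta$ gives an $\eta$-far distribution. Lemmas 6(a) and 7(a) then show that every checker, whatever $w$ is, needs
$$q=\Omega(1/\eta^2).\tag{2}$$

**Lemma 8.** Let a random $P$ be $\eta$-far with probability at least $1/5$, and put $M=4w+20$. Suppose that for each witness, $M$ independent runs on the same $P$ all confirm with probability at most $2^{1-M}$. Then completeness fails.

*Proof.* Apply Markov's inequality to the $M$th power of the confirmation probability given $P$. For a fixed witness, that confirmation probability reaches $2/3$ with probability at most $2(3/4)^M$. Summing over the $2^w$ witnesses gives less than $1/5$. ∎

## B Analysis of the Checkers

For a distribution with density $\rho$ on a cube, write
$$D_2=\ln\mathbb E_U\rho^2,\qquad D_{1/2}=-2\ln\mathbb E_U\sqrt\rho.$$
These Rényi divergences are additive over products. They satisfy $D_2\ge D_{1/2}\ge d_{TV}^2$ and $d_{TV}\ge1-e^{-D_{1/2}/2}$.

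In this section, subcubes used in honest witnesses and in maxima have positive $P$-mass. For a set $B$ of free coordinates of $C$, let $P_{C,B}$ be the marginal of $P_C$ on $B$. Factoring the density into a marginal and a conditional gives, for either divergence $D$,
$$D(P_C)\le D(P_{C,B})+\max_{C'}D(P_{C'}),\tag{3}$$
where $C'$ ranges over the subcubes obtained from $C$ by fixing $B$.

### B.1 Correctness of LinearCheck

Let $\mu_C$ be the mean of the free coordinates under $P_C$, and put $\delta=\max_C\|\mu_C\|_2$. The next two lemmas hold for every $n\ge1$.

**Lemma 9.** For every $C$:

(a) $D_2(P_C)\le\delta^2(1+\ln n)$.

(b) $\mathbb E_{P_C}(v\cdot x)^2\le(1+2\delta)^2$ whenever $\|v\|_2\le1$ and $v$ is supported on the free coordinates.

*Proof.* (a) In dimension $k$, some coordinate has $\mu_{C,i}^2\le\delta^2/k$. Its marginal has $D_2=\ln(1+\mu_{C,i}^2)\le\delta^2/k$. Apply (3) and induct on $k$.

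(b) Let $\Lambda$ be the maximum of the left side over such $v$. For a uniformly random subset $S$ of the free coordinates,
$$(v\cdot x)^2=\|v\|_2^2+4\,\mathbb E_S[(v_S\cdot x)(v_{S^c}\cdot x)].$$
Given $x_S$, the second factor has mean at most $\delta\|v_{S^c}\|_2$ in absolute value. Also $\mathbb E|v_S\cdot x|\le\sqrt\Lambda\|v_S\|_2$ and $\|v_S\|_2\|v_{S^c}\|_2\le1/2$. Hence $\Lambda\le1+2\delta\sqrt\Lambda$, so $\sqrt\Lambda\le1+2\delta$. ∎

**Lemma 10.** For $0<\delta_0\le1$, LinearCheck$(\delta_0)$ is sound. If $\delta\ge\delta_0$, it confirms some $5n$-bit witness with probability at least $3/4$.

*Proof of soundness.* Under $U_C$, the average has mean $0$ and variance at most $1/q$. By Chebyshev's inequality, it reaches $2/\sqrt q$ with probability at most $1/4$.

*Proof of completeness.* Take $C$ attaining $\delta$. Obtain $v$ by rounding the entries of $\mu_C/\delta$ toward zero to multiples of $1/(2\sqrt n)$. Then $\|v\|_2\le1$ and $v\cdot\mu_C\ge\delta/2$.

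Two bits per coordinate encode $C$ and the signs of $v$. The integers $2\sqrt n|v_i|$ sum to at most $2n$, so they take at most $3n$ bits in unary.

By Lemma 9(b) and Chebyshev's inequality, the average is at least $\delta/2-2(1+2\delta)/\sqrt q$ with probability at least $3/4$. This is at least $2/\sqrt q$, since $\sqrt q\ge16/\delta_0\ge8(1+1/\delta)$. ∎

**Proof of Theorem 2(a).** If $P$ is $\eta$-far, Lemma 9(a) gives $\delta\ge\eta/\sqrt{1+\ln n}$. Apply Lemma 10. ∎

### B.2 Proof of the upper bound in Theorem 1

We use [CCKLW21, Theorem 2.1]. It says that $\widetilde O(\sqrt k/\eta^2)$ subcube queries distinguish uniform from $\eta$-far distributions on $k$ bits, with error at most $1/3$.

Put $s=n-w$ and $k_0=2s+20\lceil\log n\rceil$. If $n\le k_0$, run that tester. Otherwise, divide the coordinates from left to right. While $k>k_0$ coordinates remain, cut off a block of $\lfloor k/10\rfloor$ of them. This gives $M=O(\log n)$ blocks and a tail of between $0.9k_0$ and $k_0$ coordinates.

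The first $\lceil\log n\rceil$ witness bits name a block or the tail. If $P$ is $\eta$-far, the triangle inequality leaves two cases.

**Case 1.** Some fixing of all the blocks leaves the tail $\eta/2$-far. The witness gives this fixing in at most $n-0.9k_0$ bits. The checker runs the tester on the tail.

**Case 2.** The marginal on the blocks is $\eta/2$-far. By (3), some block has $D_2\ge\eta^2/(4M)$ under some fixing of the preceding coordinates. Suppose $k$ coordinates remained when it was cut. The witness gives the $n-k$ preceding bits and a LinearCheck witness for the block, which takes at most $k/2$ bits. By Lemmas 9(a) and 10, checking takes $O(\log^2n/\eta^2)$ queries.

Both procedures are sound. In both cases the length is at most $\lceil\log n\rceil+n-k_0/2\le w$. ∎

### B.3 Proofs of Theorem 2(c) and the upper bound in Theorem 3

**Lemma 11.** Let $1\le M\le n$. There is a sound procedure making $O(M/\eta^2)$ queries with the following property. It confirms with probability at least $2/3$ when given $C$, $B$ and a distribution $Q$ such that $D_{1/2}(P_{C,B})\ge\eta^2/M$ and $d_{TV}(Q,P_{C,B})\le n^{-5}$. It queries only $C$.

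*Proof.* Put $q=\lceil6M/\eta^2\rceil\le7n^3$. Let $E$ be the set of $q$-tuples over $\{\pm1\}^B$ on which $Q^q>U^q$. Dismiss if $U^q(E)>0.1$. Otherwise confirm exactly when $q$ samples from $P_{C,B}$ form a tuple in $E$. This is sound.

Under the hypotheses, $d_{TV}(P_{C,B}^q,U^q)\ge1-e^{-3}>0.95$ and $d_{TV}(P_{C,B}^q,Q^q)\le0.05$. Hence $Q^q(E)-U^q(E)\ge0.9$. It follows that $U^q(E)\le0.1$ and $P_{C,B}^q(E)\ge0.85$. ∎

**Prefix queries.** Divide the coordinates into $M=O(n/\log w)$ consecutive blocks of at most $\lfloor\frac14\log w\rfloor$ bits. By (3), some block has $D_{1/2}\ge\eta^2/M$ given some fixing of the preceding coordinates. The prefix and a table of that marginal, to accuracy $n^{-5}$, take $O(n+w^{1/4}\log w)$ bits. This is at most $w$, so Lemma 11 proves the upper bound in Theorem 3. ∎

**Subcube queries.** If $\delta\ge1$, the witness says so and the checker uses LinearCheck$(1)$. Otherwise, Lemma 9(a) shows that the density $\rho$ of each $P_C$ satisfies $\|\rho\|_C^2\le3n$.

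Put $R=\lfloor(\log w)^{1/4}\rfloor$ and $t=\lceil26R\ln n\rceil$. For $C$ of dimension $k$, form $B$ by omitting $\lfloor k/R\rfloor$ random free coordinates. The density of $P_{C,B}$ retains exactly the Fourier coefficients $\hat\rho(S)$ with $S\subseteq B$.

If $|S|>t$, then $k>R$ and $\Pr(S\subseteq B)\le(1-1/(2R))^t\le n^{-13}$. So we can choose $B=B(C)$ with Fourier weight at most $3n^{-12}$ above degree $t$.

Discard those coefficients and round each of the others to $O(t\log n)$ bits. The total $L^1$ error is at most $3n^{-6}$. Taking the positive part and normalizing gives a distribution $Q$ within $n^{-5}$ of $P_{C,B}$. Describing $C$, $B$ and $Q$ takes $2^{O(R\log^2n)}$ bits. This is less than $w$, because $R\log^2n\le(\log w)^{11/12}$.

Fixing $B(C)$ divides the dimension by at least $R$. Repeated use of (3) therefore ends within $M=1+\lfloor\log n/\log R\rfloor=O(\log n/\log\log w)$ steps. Some step has $D_{1/2}(P_{C,B(C)})\ge\eta^2/M$, and Lemma 11 applies. ∎

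## C Proof of the Lower Bound in Theorem 1

Put $s=n-w$. By (2), we may assume $s\ge1000\log^2n$. Set
$$R=\left\lfloor\frac{s}{8\log n}\right\rfloor,\qquad\alpha=\frac{20\ln n}{R},\qquad\theta=30\eta.$$
Then $1/n\le\alpha\le1/5$ and $(1-\alpha)^R\le n^{-20}$. Since $\alpha=O(\log^2n/s)$, it suffices to rule out a checker with
$$q\le10^{-4}/(\theta^2\sqrt\alpha).\tag{4}$$
Fix such a checker, and note that $q\le n^3$. Call a subcube *small* if its dimension is at most $R$, and *large* otherwise.

### C.1 The construction

Call a point $z$ *popular* if, for some witness, a run on $U$ queries a small subcube within distance $R$ of $z$ with probability at least $n^{-6}$. At most $n^{2R}$ points lie within distance $R$ of a small subcube. So the set $Z$ of popular points has size at most $2^wn^{2R+9}$. Define
$$h(x)=\min\{1,\max\{0,d(x,Z)/R-2\}\},$$
with $h\equiv1$ if $Z$ is empty. This function is $1/R$-Lipschitz and vanishes within distance $2R$ of $Z$. It equals $1$ at all but $2^wn^{5R+9}\le2^{n-s/4}$ points.

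Let $\xi$ have the standard Gaussian law $\gamma$ on $\mathbb R^{2^n}$. Put
$$e_x=\bigotimes_{i=1}^n(\sqrt{1-\alpha},\sqrt\alpha\,x_i),\qquad g(x)=\xi\cdot e_x,\qquad\Phi=h\sin g.$$
The hard sampler is $P^\Phi$. The covariance of $g$ is $K(x,y)=(1-2\alpha)^{d(x,y)}$.

Let $C$ have dimension $k$, and let $E_C=\operatorname{span}\{e_x:x\in C\}$. The Fourier coefficients of $g|_C$ are inner products of $\xi$ with orthogonal vectors of squared lengths $\alpha^{|S|}(1-\alpha)^{k-|S|}$. Also, $E_C$ is a tensor product of one plane per free coordinate and one line per fixed coordinate. This gives three facts.

- **(G1)** The map $\xi\mapsto g|_C\in L^2(U_C)$ has norm $(1-\alpha)^{k/2}$.
- **(G2)** The map $\xi\mapsto g|_C-\bar g_C$ has norm at most $\sqrt\alpha$.
- **(G3)** The projection of $e_y$ onto $E_C$ has length $(1-2\alpha)^{d(y,C)}$.

**Claim 12.** $P^\Phi$ is $\eta$-far with probability at least $1/5$.

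*Proof.* We have $\mathbb E\Phi(x)^2=h(x)^2(1-e^{-2})/2\ge0.43\,h(x)^2$. The mean $\bar\Phi_\Omega$ is odd in $\xi$ and is $n^{-10}$-Lipschitz by (G1), so $\mathbb E\bar\Phi_\Omega^2\le n^{-20}$. Thus $\mathbb E\operatorname{Var}_U\Phi\ge0.4$. The variance is at most $1$, so it is at least $0.2$ with probability at least $1/5$. Apply Lemma 7(b). ∎

**Claim 13.** For a test $T$ on $C$, put $F=|\langle T,e^{\mathrm ig}\rangle_C|$. Then $\gamma(F>(1+u)\sqrt\alpha)\le e^{-u^2/2}$ for $u\ge0$.

*Proof.* Subtracting $\bar g_C$ from $g$ does not change $F$. So $F$ is $\sqrt\alpha$-Lipschitz by (G2). Since $T$ has mean zero,
$$\mathbb EF^2=\mathbb E_{x,y\in C}\,T(x)T(y)e^{K(x,y)-1}=\frac1e\sum_{j\ge1}\frac{\mathbb E_{x,y\in C}\,T(x)T(y)K(x,y)^j}{j!}.$$
The kernel $K(x,y)^j$ has the same form as $K$, with parameter $\alpha_j=(1-(1-2\alpha)^j)/2\le j\alpha$. Its eigenvalues on nonconstant characters are at most $\alpha_j$. Hence $\mathbb EF^2\le\alpha$, and Gaussian concentration applies. ∎

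### C.2 Earlier runs do not help

Fix a witness and the transcripts of fewer than $M=4w+20$ runs on $P^\Phi$. They contain at most $5n^4$ query–answer pairs $(C',x')$. The posterior of $\xi$ is $\nu\propto e^V\gamma$, where
$$V=\sum_{(C',x')}\left[\ln(1+\theta\Phi(x'))-\ln(1+\theta\bar\Phi_{C'})\right].$$
Call $C$ *stale* if it is small, $h$ is not identically zero on it, and $d(x',C)\le R$ for some earlier answer $x'$.

**Claim 14.** If $C$ is not stale, $T$ is a test on $C$, and $X=\langle T,\Phi\rangle_C$, then $\ln\mathbb E_\nu e^{X^2/(16\alpha)}\le2$.

*Proof.* If $h$ vanishes on $C$, then $X=0$. Two cases remain.

**Case 1: $C$ is large.** The function $X$ is odd in $\xi$ and is $n^{-10}$-Lipschitz by (G1). So $\gamma(|X|>\sqrt\alpha)\le2e^{-n^{19}/2}$. Lemma 7(a) gives $d\nu/d\gamma\le e^{9n^4}$. Since $|X|\le1$,
$$\mathbb E_\nu e^{X^2/\alpha}\le e+2e^{\,n+9n^4-n^{19}/2}\le3.$$

**Case 2: $C$ is small and $d(x',C)>R$ for every $x'$.** The gradient of $\ln(1+\theta\Phi(x'))$ is $e_{x'}$ times a scalar of absolute value at most $1$. The gradient of $\ln(1+\theta\bar\Phi_{C'})$ is an average of such multiples of $e_y$ over $y\in C'$. Moreover,
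$$\mathbb E_{y\in C'}(1-2\alpha)^{d(y,C)}\le(1-\alpha)^{d(x',C)}\le n^{-20}.$$
Indeed, the expectation factors over coordinates. A coordinate where $x'$ violates $C$ contributes $1-2\alpha$ if it is fixed in $C'$, and $1-\alpha$ if it is free. By (G3), $V$ is therefore $1$-Lipschitz along $E_C$.

Condition on the component of $\xi$ orthogonal to $E_C$. Under $\nu$, the remaining component has density $e^V/\mathbb Ee^V$ relative to a standard Gaussian. By Gaussian concentration and Jensen's inequality, this density has second moment at most $e^2$. Cauchy–Schwarz gives $\nu(A)\le e\sqrt{\gamma(A)}$ for every event $A$ determined by $g|_C$.

Efron–Stein gives $\|h-\bar h_C\|_C^2\le1/(4R)\le\alpha$, so $|X|\le F+\sqrt\alpha$. Put $Y=\max\{0,|X|/\sqrt\alpha-2\}$. By Claim 13, $\nu(Y>u)\le e^{1-u^2/4}$. Integrating gives $\mathbb E_\nu e^{Y^2/8}\le1+e$. Finally, $X^2/(16\alpha)\le1/2+Y^2/8$ and $\sqrt e(1+e)<e^2$. ∎

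**Claim 15.** Given the earlier transcripts, the next run confirms with probability at most $1/2$.

*Proof.* Modify the run so that it stops and confirms instead of making a stale query. This can only raise the confirmation probability.

An answer $x'$ that makes $C$ stale is not popular. Otherwise all of $C$ would lie within distance $2R$ of $Z$, where $h$ vanishes. So on $U$, the modified run confirms with probability at most $1/3+5n^4n^{-6}<0.35$.

Now run it on $P^\Phi$ with $\xi\sim\nu$. By Claim 14 and Donsker–Varadhan, every test on $C_i$ satisfies
$$\mathbb E_{\nu_i}\langle T,\Phi\rangle_{C_i}^2\le16\alpha\big(2+\mathrm{KL}(\nu_i\|\nu)\big).$$
Lemmas 6(b) and 7(a) give $\mathbb E\,\mathrm{KL}(\nu_i\|\nu)\le4\theta^2q$. By Lemma 7(c) and (4),
$$\sum_i\mathbb E\,\mathrm{KL}(\bar P_i\|U_{C_i})\le64\alpha\theta^2q(2+4\theta^2q)\le0.02.$$
Lemma 6(a) bounds the confirmation probability by $0.35+0.1<1/2$. ∎

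Thus all $M$ runs confirm with probability at most $2^{-M}$. By Claim 12 and Lemma 8, the checker is not complete. This proves Theorem 1. ∎

## D Lower Bounds for Long Witnesses

Let $w\ge n$. A *ladder of height $m\le n$* consists of partitions $\Pi_1,\dots,\Pi_m$ of $\Omega$ and functions $b_j:\Omega\to[0,1]$ with $\mathbb E_Ub_j^2\ge0.9$. Given a sign for each cell of each partition, put $f_j(x)=\sigma_{j,\Pi_j(x)}b_j(x)$.

We require that each permitted query $C$, of dimension $k\ge1$, has an index $J\in\{0,\dots,m\}$ with the following properties. For $C=\Omega$ we require $J=m$.

- **(L1)** For $j\le J$, every cell of $\Pi_j$ has $U_C$-mass at most $w^{-10}$.
- **(L2)** For all signs and every edge $xx'$ of $C$, we have $\sum_{j\ge J+2}|f_j(x)-f_j(x')|\le2/\sqrt k$.

**Lemma 16.** If the permitted queries have a ladder of height $m\ge1$, every $(w,\eta)$-checker makes $\Omega(m/\eta^2)$ queries.

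*Proof.* Assume $q\le m/\eta^2\le n^3$. Choose independent uniform signs, put $\theta=30\eta$, and let
$$\Phi=\frac12\operatorname{Im}\prod_{j=1}^m\left(1+\frac{\mathrm if_j}{\sqrt m}\right).$$
Every subproduct has modulus at most $\sqrt e<2$. Hence $|\Phi|\le1$, and changing one $f_j$ by $t$ changes $\Phi$ by at most $|t|/\sqrt m$.

*Distance.* Expanding the product into orthogonal monomials gives $\mathbb E_\sigma\Phi(x)^2\ge\frac1{4m}\sum_jb_j(x)^2$. If $x$ and $y$ share no cell, then $\Phi(x)$ and $\Phi(y)$ are independent and centered. By (L1), $\mathbb E_\sigma\bar\Phi_\Omega^2\le mw^{-10}$. So $\mathbb E_\sigma\operatorname{Var}_U\Phi\ge0.22$. By Lemma 7(b), $P^\Phi$ is $\eta$-far with probability at least $1/50$.

*Fixing the witness.* Some single witness is therefore confirmed with probability at least $2/3$ on a set of signs of measure at least $2^{-w}/50$. Draw $\sigma$ from this set and run the checker with that witness. By Lemma 7(a), each posterior $\nu_i$ has density at most $50\cdot2^we^{6\theta q}\le e^{w^4}$ relative to uniform signs.

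*Coarse scales.* Fix a history, its next query $C$, and a test $T$ on $C$. Let $\Psi$ be defined like $\Phi$, using only the factors with $j>J$. Removing factor $J+1$, if present, changes $\Psi$ by at most $1/\sqrt m$. By (L2) and Efron–Stein, what remains has variance at most $1/m$ on $C$. Thus $|\langle T,\Psi\rangle_C|\le2/\sqrt m$ for all signs.

*Fine scales.* Averaging $\Phi$ over uniform signs at the levels $j\le J$ gives $\Psi$. Flipping the sign of a cell $A$ at such a level changes $\langle T,\Phi\rangle_C$ by at most $c_A$, where Cauchy–Schwarz allows us to take
$$c_A^2=\frac4m\,U_C(A)\,\|T1_A\|_C^2.$$
By (L1), these squares sum to at most $4w^{-10}$. McDiarmid's inequality shows that $|\langle T,\Phi-\Psi\rangle_C|>1/w$ has probability at most $2e^{-w^8/2}$ under uniform signs. Under $\nu_i$, its probability is therefore at most $1/w$.

Since $|\langle T,\Phi\rangle_C|\le1$, we obtain
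$$\mathbb E_{\nu_i}\langle T,\Phi\rangle_C^2\le(2/\sqrt m+1/w)^2+1/w\le10/m.$$
Lemmas 6(a) and 7(c) now give $40q\theta^2/m\ge2/9$. ∎

### D.1 Proof of the lower bound in Theorem 3

Take $m=\lfloor n/\lceil10\log w\rceil\rfloor$ consecutive blocks of $\lceil10\log w\rceil$ coordinates, numbered from the right. Let $\Pi_j$ record the value of block $j$, and let $b_j\equiv1$.

For a prefix subcube, let $J$ be the number of entirely free blocks. Then (L1) holds. The blocks $j\ge J+2$ are fixed, so (L2) holds. Apply Lemma 16, or (2) if $m=0$. ∎

### D.2 Proof of Theorem 2(b)

Put $r=\lceil80\log w\rceil$ and choose a prime $p\in[r^2,2r^2]$. Let $m$ be the largest integer with $p^{8m+2}\le n$. If $m<1$, then $\log n=O(\log\log w)$ and (2) suffices. Otherwise $m\ge\log n/(18\log p)$, so it suffices to construct a ladder of height $m$.

**The ladder.** Assign distinct polynomials $g_i$ of degree less than $r$ over $\mathbb F_p$ to the $n$ coordinates. For $a,u\in\mathbb F_p$, define
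$$L_{a,u}(x)=|\{i:g_i(a)=u,\ x_i=1\}|.$$
Put $\ell_j=p^{4j}$ and $d_j=p^{4j-3}$. For an integer shift $\tau_j$, let $\Pi_j$ record all $p^2$ integers $\lfloor(L_{a,u}(x)+\tau_j)/\ell_j\rfloor$. Set
$$b_j(x)=\min\left\{1,\ \frac1{d_j}\min_{a,u}\operatorname{dist}\big(L_{a,u}(x)+\tau_j,\ \ell_j\mathbb Z\big)\right\}.$$
For a uniform shift modulo $\ell_j$, we have $\Pr(b_j(x)<1)\le2p^2d_j/\ell_j=2/p$. So we can fix a shift with $\mathbb E_Ub_j^2\ge0.9$.

For $C$ of dimension $k$, let $J$ be the largest $j\in\{1,\dots,m\}$ with $d_{j+1}^2=p^{8j+2}\le k$, or $0$ if there is none. In particular, $J=m$ for $C=\Omega$.

**Property (L2).** Each $f_j$ is $1/d_j$-Lipschitz. This is immediate for an edge within a cell. On an edge between cells, $b_j$ is zero at one endpoint and at most $1/d_j$ at the other. If $J+2\le m$, then $d_{J+2}^2>k$, and so $\sum_{j\ge J+2}1/d_j\le2/\sqrt k$.

**Property (L1).** Let $j\le J$, so that $k\ge8p\ell_j^2\ge r$. Let $k_{a,u}$ count the free coordinates with $g_i(a)=u$. Distinct polynomials agree on at most a $1/r$ fraction of $\mathbb F_p$. Hence some $a$ satisfies
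$$\sum_uk_{a,u}^2\le k+k^2/r\le2k^2/r.$$
For this $a$, the classes with $k_{a,u}\ge k/(2p)$ contain at least $k/2$ coordinates. By Cauchy–Schwarz, there are at least $r/8$ such classes.

Their counts $L_{a,u}$ are independent shifted binomials under $U_C$. Each has point masses at most $k_{a,u}^{-1/2}\le\sqrt{2p/k}$. So each falls among $\ell_j$ given integers with probability at most $1/2$. Every cell thus has mass at most $2^{-r/8}\le w^{-10}$.

Lemma 16 completes the proof. ∎

## E Proof of Theorem 4

Put $b=\lceil10\log w\rceil$ and $N=\lfloor n/b\rfloor$. By (2), we may assume $N\ge1$. Suppose a tolerant checker makes $q\le c\sqrt N/\eta^2\le n^3$ queries, where $c$ is a small absolute constant.

Put $a=10\eta/\sqrt N\le0.1$, and choose independent uniformly random functions $\sigma_l:\{\pm1\}^b\to\{\pm1\}$. Let $P$ have $N$ independent blocks $x^1,\dots,x^N$, with laws proportional to $1+a\sigma_l$. Any remaining coordinates are independent and uniform.

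**Distance.** By Chebyshev's inequality and a union bound, all the means satisfy $|\bar\sigma_l|\le a/100$ with probability at least $1/2$. In that case,
$$m_l:=\mathbb E_P\sigma_l(x^l)=\frac{\bar\sigma_l+a}{1+a\bar\sigma_l}\in[0.98a,1.02a].$$
Let $W=\frac12\operatorname{Im}\prod_l(1+\mathrm i\sigma_l(x^l)/\sqrt N)$, so that $|W|\le1$. The product $\prod_l(1+\mathrm im_l/\sqrt N)$ has modulus at least $1$ and argument in $[9\eta,11\eta]$. Thus $\mathbb E_PW\ge4\eta$, whereas $|\mathbb E_UW|\le\sum_l|\bar\sigma_l|/\sqrt N\le\eta/10$. So $P$ is $\eta$-far.

**Earlier runs.** Fix a witness and consider $M=4w+20$ runs. Generate each block of each answer by rejection sampling. Draw a uniform $y$ from the relevant subcube, look up $\sigma_l(y)$, and accept with probability $(1+a\sigma_l(y))/(1+a)\ge1/2$. At most $5w^5$ acceptances are needed. So more than $w^6$ lookups occur with probability at most $e^{-w^6/8}\le2^{-M}$.

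Condition on the full history of some initial runs, and suppose they made at most $w^6$ lookups. Under the resulting law $\nu$, the unread signs are independent and uniform. Let $\sigma_l^0=\mathbb E_\nu\sigma_l$, which is zero at every unread point. Define $P^0$ like $P$, using $\sigma^0$. Then $d_{TV}(P^0,U)\le w^62^{-b}\le\varepsilon$. By tolerance, a run on $P^0$ confirms with probability at most $1/3$.

**The next run.** Likelihoods factor over blocks, so its posteriors are products $\nu_i=\bigotimes_l\nu_{i,l}$, with $\nu_0=\nu$. Each $\bar P_i$ is therefore also a product over blocks.

By (1), a block perturbed by $\tau$ has conditional density $1+a(\tau-\bar\tau_C)+O(a^2)$, and this is at least $1/2$. Pinsker's inequality gives
$$\max_y|\mathbb E_{\nu_i}\sigma_l(y)-\sigma_l^0(y)|^2\le2\,\mathrm{KL}(\nu_{i,l}\|\nu_{0,l}).$$
Bounding KL by $\chi^2$ in each block and summing, we obtain
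$$\mathrm{KL}(\bar P_i\|P^0_{C_i})=O\big(a^2\,\mathrm{KL}(\nu_i\|\nu)+Na^4\big).$$
Lemmas 6(b) and 7(a) give $\mathbb E\,\mathrm{KL}(\nu_i\|\nu)\le4qNa^2$. The sum in Lemma 6(a) is thus $O(q^2Na^4)=O(c^2)$. For small $c$, the next run confirms with probability at most $1/2$.

All $M$ runs therefore confirm with probability at most $2^{-M}+2^{-M}$. By Lemma 8, the checker is not complete. ∎

## F Proof of Corollary 5

(a) Stack $n$ two-element antichains, each entirely below the next. The linear extensions form $\{\pm1\}^n$, and the refinements of the poset are exactly its subcubes. Similarly, the perfect matchings of $n$ disjoint 4-cycles form $\{\pm1\}^n$, and feasible conditions on edges are exactly its subcubes.

(b) Let $\rho$ be the density of $P$ relative to the uniform distribution on perfect matchings. Draw independent uniform perfect matchings $x,y$, and let $H=x\cup y$. The perfect matchings of $H$ form a cube, with one coordinate per cycle. Given $H$, each of $x$ and $y$ is uniform on that cube. If $P$ is $\eta$-far, then
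$$2\eta\le\mathbb E|\rho(x)-1|\le\mathbb E|\rho(x)-\rho(y)|\le2\,\mathbb E|\rho(x)-\bar\rho_H|=4\,\mathbb E\big[\bar\rho_H\,d_{TV}(P_H,U_H)\big].$$
Since $\mathbb E\bar\rho_H=1$, some $H$ of positive mass has $d_{TV}(P_H,U_H)\ge\eta/2$.

The witness lists two perfect matchings with union $H$, followed by a LinearCheck witness for this cube. The checker verifies that both are perfect matchings of $G$ and then runs LinearCheck. A uniform $P$ is uniform on every such cube, so Lemmas 9(a) and 10 give soundness and completeness with $O(\log N/\eta^2)$ queries. ∎
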